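\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks,breaklinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\emin}{\mathrm{ECE}_{\mathrm{min}}}
\newcommand{\estd}{\mathrm{ECE}_{\mathrm{std}}}

\title{How far the choice of bins can fudge the empirical calibration error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A forecaster who must report a binned calibration error can make the report look better by moving the bins after seeing the outcomes. A natural safeguard is to limit how many observations a bin may hold. How much room does that leave? For the usual $l^1$ error and many large bins, the answer is a factor of exactly two: the most flattering bins remove half of the error due to noise under perfect calibration, and less than half of the error otherwise. More precisely, where the true miscalibration is $\delta$ and equal bins of the largest permitted size report $\eta$, the most flattering bins report $(\eta+\delta^2/\eta)/2$. This is one step of the Babylonian iteration from $\eta$ toward $|\delta|$. The same expression is a lower bound when the size of the bins stays fixed.

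The least error is a functional of the graph of cumulative differences between outcomes and predictions. Its Brownian counterpart is the least sum of absolute increments over all partitions of a given mesh, and this paper determines its law: at an independent exponential time, it is exponentially distributed with an explicit mean. Consequences include asymptotic P-values that account for the optimization of the bins, upper and lower estimates of the true calibration error from which the leading noise cancels, and the exact noise floor of the interval calibration error for equispaced scores.
\end{abstract}

\section{Introduction}

Consider 10,000 independent trials, each correctly forecast to have a chance of success very near 50\%. Sort the trials by their forecasts and split them into ten bins of 1,000. The frequency of success in a bin then misses the forecast by about 0.0126 on average, purely by chance. Now let the forecaster place the boundaries of the bins after seeing the outcomes, subject only to the rule that no bin hold more than 1,000 trials. The forecaster will try to end each bin where its errors happen to cancel. According to the limit theorems below, the best possible placement brings the average down to about 0.0069, or $11/20$ of the original.

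In general, there are $n$ predicted probabilities, or ``scores,'' each paired with a binary ``response.'' The empirical calibration error ECE$^1$ is a weighted average over the bins of the absolute difference between the mean response and the mean score. Arrieta-Ibarra, Gujral, Tannen, Tygert, and Xu~\cite{source} show that this metric has a noise floor set by the number of observations per bin. They warn that freedom to choose the bins lets an analyst ``fudge'' the result, a particular worry for regulators, and they recommend metrics based on cumulative differences instead. They do not determine how much fudging is possible. This paper does so, by comparing the least ECE$^1$ over \emph{all} binnings with at most $\nu$ observations per bin to the ECE$^1$ of the standard binning with $\nu$ per bin. The cumulative differences turn out to be the right tool for the comparison.

Sensitivity to the bins is well documented~\cite{kumar,nixon,roelofs}. Precise theory is available for bins chosen without looking at the responses, including optimal tests~\cite{tcal,kipnis}, limiting distributions~\cite{sun}, and the size of the bias~\cite{chatterjee}. Matsubara et al.~\cite{matsubara} optimize bins under constraints on their sizes, but for a different objective. The closest work is that of B{\l}asiok, Gopalan, Hu, and Nakkiran~\cite{blasiok}, whose interval calibration error minimizes the binned error plus a penalty for width. They show that it approximates the distance from calibration to within a square root. The value of such a minimum on noisy data, its dependence on the miscalibration, and its distribution appear not to have been determined before.

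On the probabilistic side, the closest object is truncated variation, the least total variation of a function confined to a tube of constant \emph{height} around a path. {\L}ochowski~\cite{lochowski,indicatrix} gives an optimal function and a level-crossing formula, and Mi{\l}o\'s~\cite{milos} and Dunlap~\cite{dunlap} give exact Brownian results for this and a related functional. The constraint here is instead on \emph{duration}. Theorem~\ref{levels} adapts two ideas from that literature, namely moving only when forced and counting crossings level by level. It leads to the long excursions familiar from Parisian options~\cite{parisian} and from minima over sliding windows~\cite{pitman}. Summing over the excursions from all levels at once is also an established device; see, for instance, \cite{picard}.

Section~\ref{methods} states and proves the theorems. Section~\ref{results} evaluates them in examples and notes what remains open, and Section~\ref{conclusion} concludes. The appendix proves a lemma about weights.

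\section{Methods}
\label{methods}

The strategy is as follows. A binning samples the graph of cumulative differences, and its ECE$^1$ is essentially the total variation of the sampled values. Whenever the graph stays on one side of a level for longer than a bin, some sample must land on that side. The analyst therefore has to cross a level each time two successive long excursions from that level lie on opposite sides.

Subsection~\ref{defs} sets notation, and Subsection~\ref{cross} shows that all other crossings can be avoided, at all levels simultaneously. Under perfect calibration, the side of each long excursion is a fair coin toss, which explains the factor of two; Subsection~\ref{perfect} derives the mean, the full law, and a central limit theorem. Subsection~\ref{imperfect} treats miscalibration, which biases the coin. Subsection~\ref{consequences} collects the statistical consequences.

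\subsection{Definitions}
\label{defs}

\subsubsection{Binned}

The scores $0\le S_1<\dots<S_n\le1$ are not random, and the responses $R_1,\dots,R_n$ are independent Bernoulli variates. \emph{Perfect calibration} means that $\E R_k=S_k$ for every $k$. Dependence on $n$ is suppressed, and limits are as $n\to\infty$. Put $X_k=R_k-S_k$.

A \emph{$\nu$-binning} is a sequence of integer cuts $0=k_0<k_1<\dots<k_J=n$ with $k_j-k_{j-1}\le\nu$; the number $J$ of bins is free. Bin $j$ consists of the indices $k_{j-1}<k\le k_j$. Given weights $w_1,\dots,w_n\ge0$, write $\tilde X_j$ and $\tilde w_j$ for the averages of $X_k$ and $w_k$ over bin $j$, and define
\begin{equation}
\label{ece}
\mathrm{ECE}^p=\sum_{j=1}^J\frac{k_j-k_{j-1}}{n}\,\tilde w_j\,|\tilde X_j|^p,\qquad p=1,2.
\end{equation}
Taking $w_k=n(S_{k+1}-S_k)$, with $S_{n+1}=1$, weights each bin by its width, as in~\cite{source}. Taking $w_k=1$ weights each bin by its share of the observations. The two agree for the \emph{equispaced} scores $S_k=(k-1)/n$.

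Let $\estd^p$ be the value of~(\ref{ece}) when the interior cuts are the multiples of $\nu$. Let $\emin^p$ be the minimum of~(\ref{ece}) over all $\nu$-binnings. Finding the minimum is a shortest-path problem, solvable in $O(n\nu)$ operations.

Call the data \emph{regular} if there are continuous functions $Q$, $w$, and $\delta$ on $[0,1]$ such that
\begin{equation}
\label{regular}
\max_{1\le k\le n}\Bigl(|S_k-Q(k/n)|+|w_k-w(k/n)|+|\sqrt\nu\,\E X_k-\delta(k/n)|\Bigr)\to0.
\end{equation}
Thus $\delta$ measures miscalibration on the scale of the noise in a full bin. For regular data, put $\sigma=\sqrt{Q(1-Q)}$.

\subsubsection{Cumulative}

The unnormalized cumulative differences are $D_k=X_1+\dots+X_k$, with $D_0=0$. For any sequence $D_0,\dots,D_N$, let $\Lambda(D)$ be the minimum of $\sum_j|D_{k_j}-D_{k_{j-1}}|$ over the $\nu$-binnings of $N$ indices. When all weights are 1, $n\,\emin^1=\Lambda(D)$.

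For a continuous function $f$, an \emph{$h$-partition} of $[s,t]$ is a sequence $s=t_0\le\dots\le t_J=t$ with gaps at most $h$. Its \emph{cost} is $\sum_j|f(t_j)-f(t_{j-1})|$. Let $L_h(f;s,t)$ be the least cost, and abbreviate $L(t)=L_h(f;0,t)$.

Deleting a point never raises the cost, so only partitions with $t_{j+2}-t_j>h$ matter. These have $J\le2(t-s)/h+1$. Hence the least cost is attained, and
\begin{equation}
\label{lipschitz}
|L_h(f;s,t)-L_h(g;s,t)|\le\left(\frac{4(t-s)}h+2\right)\max_{[s,t]}|f-g|.
\end{equation}
Let $\omega$ be the largest oscillation of $f$ over a subinterval of length at most $h$ of the domain under consideration. Inserting a point raises the cost by at most $2\omega$, so
\begin{equation}
\label{glue}
0\le L_h(f;s,u)+L_h(f;u,t)-L_h(f;s,t)\le2\omega,\qquad s\le u\le t.
\end{equation}
Extending or truncating a partition shows that
\begin{equation}
\label{continuous}
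|L(t)-L(t')|\le|f(t)-f(t')|\quad\hbox{when }|t-t'|\le h.
\end{equation}
Finally, suppose that $D_0,\dots,D_N$ has steps bounded by $\beta$, and interpolate it linearly. Rounding the points of an optimal partition down to integers yields a $\nu$-binning, so
\begin{equation}
\label{round}
0\le\Lambda(D)-L_\nu(D;0,N)\le4\beta N/\nu.
\end{equation}

Throughout, $B$ is a standard Brownian motion and $Z$ is a standard normal variate.

\subsection{Unavoidable crossings}
\label{cross}

This subsection is deterministic. Fix $h>0$, a continuous function $f$ on $[0,\infty)$, and a level $y\ne f(0)$. Call a window $[s,s+h]$ \emph{above} if $f>y$ throughout it, and \emph{below} if $f<y$ throughout it. List the side of $y$ on which $f(0)$ lies, followed by the sides of all such windows with $0\le s\le t$, in order of $s$. Let $N_y(t)$ be the number of changes of side in the list. Windows on opposite sides are disjoint, so $N_y(t)$ is finite.

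Equivalently, call an excursion of $f$ away from $y$ \emph{long} if it lasts longer than $h$. A \emph{switch} at level $y$ is the starting time of a long excursion whose side differs from that of the preceding long excursion, or from that of $f(0)$ if there is none. Then $N_y(t)$ is the number of switches in $[0,t)$.

Given a number $g_0$ and compact intervals $I_1,\dots,I_p$, the \emph{lazy sequence} takes $g_i$ to be the point of $I_i$ nearest to $g_{i-1}$. Suppose that $y$ is neither $g_0$ nor an endpoint of any $I_i$. If $y\in I_i$, then $g_i$ lies on the same side of $y$ as $g_{i-1}$; otherwise it lies on the side of $I_i$. Consequently,
\begin{equation}
\label{lazy}
\sum_{i=1}^p|g_i-g_{i-1}|=\int N^*_y\,dy,
\end{equation}
where $N^*_y$ counts the changes of side in the list consisting of $g_0$ and those $I_i$ that miss $y$.

The following theorem evaluates the least cost when the right endpoint is free.

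\begin{theorem}
\label{levels}
The function $V(t)=\inf_{u\ge t}L(u)=\min_{t\le u\le t+h}L(u)$ is continuous and nondecreasing, and
\begin{equation}
\label{indicatrix}
V(t)=\int_{-\infty}^\infty N_y(t)\,dy.
\end{equation}
Moreover, if $t$ is a switch and $V^t$ denotes the function $V$ for the path $f(t+\cdot)-f(t)$, then
\begin{equation}
\label{restart}
V(t+u)=V(t)+V^t(u)\quad\hbox{for all }u\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Stopping a partition at its first point in $[t,\infty)$ shows that the two definitions of $V$ agree. Continuity then follows from~(\ref{continuous}).

An $h$-partition of $[0,u]$ with $u\ge t$ has a point in every window that starts in $[0,t]$. Its successive values therefore cross $y$ at least $N_y(t)$ times. Its cost is the integral over $y$ of the number of crossings, so $V(t)\ge\int N_y(t)\,dy$.

For the converse, put $s_i=it/p$ and $I_i=f([s_i,s_i+h])$, and form the lazy sequence from $g_0=f(0)$. By~(\ref{lazy}), its total variation is at most $\int N_y(t)\,dy$. Choose $u_i\in[s_i,s_i+h]$ with $f(u_i)=g_i$, taking $u_0=0$. Then $u_i-u_{i-1}\le h+t/p$. Keeping only those $u_i$ that exceed all their predecessors gives an $(h+t/p)$-partition of $[0,u]$, for some $u\in[t,t+h]$, whose cost is at most $\int N_y(t)\,dy$. After deleting superfluous points, the number of points is bounded independently of $p$. A subsequential limit as $p\to\infty$ is an $h$-partition, which proves~(\ref{indicatrix}).

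Now let $t$ be a switch at the level $y=f(t)$, say to the side above. We claim that for every $z\notin\{y,f(0)\}$, the list defining $N_z(t)$ ends on the side of $z$ where $f(t)$ lies. If $z<y$, this holds because the window $[t,t+h]$ is above $z$. If $z>y$, note that the list defining $N_y(t)$ contains an entry below $y$ after which no entry is above $y$. That entry is below $z$, and no later window starting by time $t$ is above $z$. This proves the claim. It follows that $N_z(t+u)-N_z(t)$ is the count at level $z$ for the path $f(t+\cdot)$, and integrating over $z$ yields~(\ref{restart}).
\end{proof}

\subsection{Perfectly calibrated responses}
\label{perfect}

The main results of this subsection are Theorem~\ref{law}, which gives the exact Brownian law, and Theorem~\ref{clt}, which gives the null distribution of $\emin^1$ for many bins.

\subsubsection{Cumulative}

The proofs use the compensation formula of excursion theory; see \cite[Chapter~XII]{revuz} and~\cite{maisonneuve}. Let $\ell^y_t$ be the local time of $B$ at $y$, normalized so that $\int\ell^y_t\,dy=t$. Let $\mathbf n$ be It\^o's measure on excursions $\epsilon$, each continued after its lifetime $\zeta$ by an independent Brownian motion. For predictable $G\ge0$ and measurable $\Gamma\ge0$,
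\begin{equation}
\label{master}
\E\sum_tG_t\,\Gamma\bigl(t,B(t+\cdot)-y\bigr)=\E\int_0^\infty G_t\;\mathbf n\bigl(\Gamma(t,\cdot)\bigr)\,d\ell^y_t,
\end{equation}
where the sum is over the starting times of the excursions from $y$. The measure $\mathbf n$ is invariant under $\epsilon\mapsto-\epsilon$, and
\begin{equation}
\label{entrance}
\mathbf n\bigl(\zeta>u,\ \epsilon(u)\in dx\bigr)=\frac{|x|}{\sqrt{2\pi u^3}}\,e^{-x^2/(2u)}\,dx.
\end{equation}
In particular, the excursions of either given sign that last longer than $u$ have measure $(2\pi u)^{-1/2}$. The side that an excursion starting at time $t$ must take in order to be a switch is determined by the path before $t$, and so may be included in $G_t$.

The following theorem gives the mean, allowing the variance to accumulate at a varying rate.

\begin{theorem}
\label{mean}
Suppose that $\Phi$ is continuous and strictly increasing on $[0,T]$, with $\Phi(0)=0$. Then
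\begin{equation}
\label{meanformula}
\E L_h(B\circ\Phi;0,T)=\int_0^T\frac{d\Phi(t)}{\sqrt{2\pi\bigl(\Phi(\min(t+h,T))-\Phi(t)\bigr)}}.
\end{equation}
\end{theorem}

\begin{proof}
Extend $f=B\circ\Phi$ to be constant after time $T$. Then $V(T)=L(T)$ by~(\ref{continuous}). Up to a null event, an excursion of $f$ starting at $t<T$ is long exactly when the corresponding excursion of $B$ lasts longer than $u(t)=\Phi(\min(t+h,T))-\Phi(t)$. Exactly one of the two signs makes it a switch. So~(\ref{master}) gives
\[
\E N_y(T)=\E\int_0^T\bigl(2\pi u(t)\bigr)^{-1/2}\,d\ell^y_{\Phi(t)}.
\]
Integrate over $y$ and apply Theorem~\ref{levels}.
\end{proof}

The restarting property~(\ref{restart}) makes the least cost memoryless, so that the mean determines the entire law.

\begin{theorem}
\label{law}
Let $L(T)=L_h(B;0,T)$ and $q(s)=(2\pi\min(s,h))^{-1/2}$. If $\tau$ is independent of $B$ and exponentially distributed with rate $\lambda$, then $L(\tau)$ is exponentially distributed with mean
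\begin{equation}
\label{qhat}
\hat q(\lambda)=\int_0^\infty e^{-\lambda s}q(s)\,ds=\frac{\operatorname{erf}(\sqrt{\lambda h})}{\sqrt{2\lambda}}+\frac{e^{-\lambda h}}{\lambda\sqrt{2\pi h}}.
\end{equation}
Hence, for every positive integer $p$ and every $T>0$,
\begin{equation}
\label{moments}
\E L(T)^p=p!\int_{s_i>0,\ s_1+\dots+s_p\le T}q(s_1)\cdots q(s_p)\,ds_1\cdots ds_p.
\end{equation}
In particular,
\begin{equation}
\label{meanvar}
\E L(T)=\frac{T+h}{\sqrt{2\pi h}}\quad(T\ge h),\qquad\Var L(T)=\frac{T+h/6}{\pi}\quad(T\ge2h).
\end{equation}
\end{theorem}

\begin{proof}
We have $V(0)=0$. Also $V(t)\to\infty$ almost surely, since $V$ is nondecreasing and $V(t)\ge\min_{[t,t+h]}|B|$, which diverges in probability. Let $A(v)=\inf\{t:V(t)>v\}$. This is the last time at which $L\le v$, so $L(A(v))=V(A(v))=v$. The image of Lebesgue measure under $A$ is $dV$. Thus~(\ref{indicatrix}) gives, for every measurable $F\ge0$,
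\begin{equation}
\label{change}
\int_0^\infty F(A(v))\,dv=\int_{-\infty}^\infty\ \sum_{\text{switches $t$ at level $y$}}F(t)\,dy.
\end{equation}

Let $\psi\ge0$ be measurable, and put $\varphi(v)=\E e^{-\lambda A(v)}$. Take $F(t)=\psi(L(t))\,e^{-\lambda t}$ in~(\ref{change}) and apply~(\ref{master}) at each level. The result is
\begin{equation}
\label{kendall}
\int_0^\infty\psi(v)\,\varphi(v)\,dv=\frac1{\sqrt{2\pi h}}\E\int_0^\infty\psi(L(t))\,e^{-\lambda t}\,dt.
\end{equation}
So $L(\tau)$ has a density proportional to $\varphi$.

Next fix $v'\ge0$ and take $F(t)=\psi(L(t))\exp(-\lambda A(V(t)+v'))$. At a switch $t$, (\ref{restart}) gives $A(V(t)+v')=t+A^t(v')$, where $A^t$ is the function $A$ for the path $B(t+\cdot)-B(t)$. Negating a path does not change its function $A$. Hence the average of $e^{-\lambda A(v')}$ under $\mathbf n$, conditioned on $\zeta>h$ and on the sign of the excursion, is a number $\varphi^*(v')$ that does not depend on the sign. Now~(\ref{master}) yields
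\[
\int_0^\infty\psi(v)\,\varphi(v+v')\,dv=\frac{\varphi^*(v')}{\sqrt{2\pi h}}\E\int_0^\infty\psi(L(t))\,e^{-\lambda t}\,dt.
\]
Comparison with~(\ref{kendall}) shows that $\varphi(v+v')=\varphi(v)\,\varphi^*(v')$ for almost every $v$. The same holds for every $v\ge0$, because $A$ and hence $\varphi$ are right-continuous. Setting $v=0$ identifies $\varphi^*=\varphi/\varphi(0)$. The positive, nonincreasing function $\varphi/\varphi(0)$ is therefore multiplicative, and so is an exponential. Thus $L(\tau)$ is exponentially distributed. Theorem~\ref{mean} gives $\E L(T)=\int_0^Tq(s)\,ds$, whence $\E L(\tau)=\hat q(\lambda)$.

It follows that $\int_0^\infty e^{-\lambda T}\E L(T)^p\,dT=p!\,\hat q(\lambda)^p/\lambda$. Both sides of~(\ref{moments}) are continuous in $T$ and have this Laplace transform, so they agree.

For~(\ref{meanvar}), rescale to $h=1$ and write $\sqrt{2\pi}\,q=1+\chi$. The function $\chi$ is supported on $[0,1]$, with $\int\chi(s)\,ds=1$ and $\int s\chi(s)\,ds=1/6$. This gives the mean. For $T\ge2$, it also gives $\pi\E L(T)^2=T^2/2+2(T-1/6)+1$, and subtracting $(T+1)^2/2$ leaves $T+1/6$.
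\end{proof}

\subsubsection{Binned}

When the standard binning has a fixed number of bins, the preceding theorems apply directly.

\begin{corollary}
\label{fixedm}
Suppose that the data are regular and perfectly calibrated, with $w_k=1$ for all $k$ and $\sigma>0$ almost everywhere. Let $n=m\nu$ with $m$ fixed, and put $\Phi(t)=\int_0^t\sigma^2$. Then $\sqrt n\,\emin^1$ converges in distribution to $L_{1/m}(B\circ\Phi;0,1)$, and its mean converges to the value given by~(\ref{meanformula}). If $Q$ is constant, then Theorem~\ref{law} determines the limiting law, and
\[
\frac{\E\emin^1}{\E\estd^1}\to\frac{m+1}{2m}.
\]
\end{corollary}

\begin{proof}
By the invariance principle, the interpolated process $D_{nt}/\sqrt n$ converges in distribution in $C[0,1]$ to $B\circ\Phi$. Apply~(\ref{lipschitz}) and~(\ref{round}). The means converge because $\sqrt n\,\emin^1\le\sqrt n\,\estd^1$, which is bounded in $L^2$. For constant $Q$, the two limiting means are $\sigma(m+1)/\sqrt{2\pi m}$ and $\sigma\sqrt{2m/\pi}$.
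\end{proof}

When the number of bins grows, the limit is normal and regularity is unnecessary. For a nonnegative sequence, write $\|w\|=w_1+\sum_{k<n}|w_{k+1}-w_k|+w_n$.

\begin{theorem}
\label{clt}
Assume perfect calibration, and put $\rho_k=w_k\sqrt{S_k(1-S_k)}$. Suppose that $\|w\|$ is bounded and that $\sum_k\rho_k^2/n$ is bounded away from 0. Suppose also that $n/\nu\to\infty$ and $n/\nu=o(\sqrt n/\log n)$. Then
\begin{equation}
\label{zscore}
\frac{n\,\emin^1-\sum_{k=1}^n\rho_k/\sqrt{2\pi\nu}}{\sqrt{\sum_{k=1}^n\rho_k^2/\pi}}
\end{equation}
converges in distribution to a standard normal variate.
\end{theorem}

\begin{proof}
Put $h=\nu/n$, and let $\rho(t)=\rho_k$ for $(k-1)/n<t\le k/n$. Since the scores are sorted, $\sqrt{S_k(1-S_k)}$ is unimodal in $k$. So $\|\rho\|$ is bounded.

First, move the weights into the steps. Let $D^w_k=\sum_{i\le k}w_iX_i$. Summation by parts within each bin shows that, for every $\nu$-binning,
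\[
\sum_j\bigl|\tilde w_j(D_{k_j}-D_{k_{j-1}})-(D^w_{k_j}-D^w_{k_{j-1}})\bigr|\le2\|w\|\max_{|k-k'|\le\nu}|D_k-D_{k'}|.
\]
Hoeffding's maximal inequality and a union bound over $O(n/\nu)$ blocks show that the right-hand side is $O_P(\sqrt{\nu\log(n/\nu)})=o_P(\sqrt n)$. Hence $n\,\emin^1=\Lambda(D^w)+o_P(\sqrt n)$.

Second, pass to Brownian motion. Sakhanenko's theorem~\cite{sakhanenko} couples any $n$ independent centered variates bounded by $\beta$ with independent centered normal variates of the same variances, in such a way that the largest difference $\Delta$ between the partial sums satisfies $\E\exp(c\Delta/\beta)\le1+\sqrt n$; here $c>0$ is an absolute constant. After filling in Brownian bridges, we may therefore assume that
\[
\max_{0\le t\le1}\Bigl|D^w_{nt}-\sqrt n\int_0^t\rho\,dB\Bigr|=O_P(\log n).
\]
By~(\ref{lipschitz}) and~(\ref{round}), the resulting error in the least cost is $O_P((n/\nu)\log n)=o_P(\sqrt n)$. The modulus $\omega$ of $B$ on $[0,1]$ has $\E\omega=O(\sqrt{h\log(1/h)})$, so Lemma~\ref{weights} of the appendix gives
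\begin{equation}
\label{reduction}
\sqrt n\,\emin^1=\int_0^1\rho\,dL+o_P(1),\qquad L(t)=L_h(B;0,t).
\end{equation}

Third, split into independent blocks. Adding an absolutely continuous function $g$ to the path changes $L(T)$ by at most $\int_0^T|g'|\le\sqrt T\,\|g'\|_{L^2}$. Gaussian concentration thus gives $\mathbb P(|L(T)-\E L(T)|>x)\le2e^{-x^2/(2T)}$. Also $|\E L(T)-T/\sqrt{2\pi h}|\le\sqrt h$ for every $T$, by Theorem~\ref{mean}. Let $K=\lceil h^{-1/4}\rceil$, and let $\xi_i$ be $L_h(B;(i-1)/K,i/K)$ minus its mean. By~(\ref{glue}),
\[
\sup_{0\le t\le1}\E\Bigl|L(t)-\frac t{\sqrt{2\pi h}}-\sum_{i\le Kt}\xi_i\Bigr|=O\bigl(K\E\omega+K\sqrt h+K^{-1/2}\bigr)\to0.
\]
Since $\rho$ is not random and $\|\rho\|$ is bounded, summation by parts yields
\[
\int_0^1\rho\,dL-\frac1{\sqrt{2\pi h}}\int_0^1\rho\,dt=\sum_{i=1}^K\rho(i/K)\,\xi_i+o_P(1).
\]
The $\xi_i$ are independent, with $\E\xi_i^4=O(K^{-2})$. By~(\ref{meanvar}), $\Var\xi_i=(1+o(1))/(\pi K)$. Finally, $\sum_i\rho(i/K)^2/K=\int\rho^2+O(1/K)$. Lyapunov's central limit theorem and~(\ref{reduction}) complete the proof.
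\end{proof}

\subsection{Imperfectly calibrated responses}
\label{imperfect}

The main result of this subsection is Theorem~\ref{main}. For $\eta\ge|\delta|$, define
\[
H(\eta,\delta)=\frac12\left(\eta+\frac{\delta^2}\eta\right),\qquad H(0,0)=0.
\]
This function is continuous and homogeneous of degree one, and it lies between $\eta/2$ and $\eta$. It arises from the identities
\begin{equation}
\label{algebra}
U+U'=\frac{2(bU+aU')+(a-b)(U-U')}{a+b},\qquad\frac{2ab+(a-b)^2}{a+b}=H(a+b,a-b).
\end{equation}
Below, $U$ and $U'$ will be the total forced movements upward and downward.

\subsubsection{Cumulative}

The following theorem finds the rate at which cost accrues for Brownian motion with drift.

\begin{theorem}
\label{drift}
Let $f(t)=\sigma B(t)+\delta t$ with constants $\sigma\ge0$ and $\delta$, and put $\eta=\E|\sigma Z+\delta|$. There is an absolute constant $C$ such that, for all $T>0$,
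\[
\bigl|\E L_1(f;0,T)-T\,H(\eta,\delta)\bigr|\le C(\sigma+|\delta|).
\]
\end{theorem}

\begin{proof}
The case $\sigma=0$ is trivial, so by homogeneity take $\sigma=1$. Put $a=\E(Z+\delta)^+$ and $b=\E(Z+\delta)^-$, so that $a+b=\eta$ and $a-b=\delta$. Let $U$ and $U'$ be the integrals over $y$ of the numbers of switches in $[0,T)$ to the sides above and below, respectively. Then $V(T)=U+U'$.

Apply~(\ref{master}) with the Cameron--Martin density $\exp(\delta B(t)-\delta^2t/2)$, evaluated at the stopping time at which the excursion reaches age 1. By~(\ref{entrance}), long excursions of $f$ above a level start at the rate
\[
\int_0^\infty\frac x{\sqrt{2\pi}}\,e^{-x^2/2}\,e^{\delta x-\delta^2/2}\,dx=a
\]
per unit of local time of $f$. Likewise, those below start at the rate $b$. At each level and each time, exactly one of the two sides would make a switch. The local times at all levels integrate to $T$, so
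\[
\frac{\E U}a+\frac{\E U'}b=T.
\]

At level $y$, the number of upward switches minus the number of downward switches is the indicator that the list defining $N_y(T)$ ends above, minus the indicator that $y<0$. The list ends above if $y<\min_{[T,T+1]}f$, and below if $y>\max_{[T,T+1]}f$. So $U-U'$ lies between this minimum and this maximum, and $\E(U-U')=\delta T+O(1+|\delta|)$. By~(\ref{algebra}), $\E V(T)=T\,H(\eta,\delta)+O(1+|\delta|)$. By~(\ref{continuous}), the same holds for $\E L(T)$.
\end{proof}

For an arbitrary random walk, the same formula holds as an inequality, however small the bins.

\begin{theorem}
\label{walk}
Let $D_0=0,D_1,\dots,D_N$ have independent, identically distributed steps in $[-1,1]$ with mean $\mu$. Let $\nu\le N$ and $\eta=\E|D_\nu|/\nu$. Then
\[
\E\Lambda(D)\ge N\,H(\eta,\mu)-2\nu.
\]
\end{theorem}

\begin{proof}
We may assume that $\eta>0$. Put $a=\E D_\nu^+/\nu$ and $b=\E D_\nu^-/\nu$. Kac's formula~\cite{kac} states that $\E\min_{0\le i\le k}D_i=-\sum_{i=1}^k\E D_i^-/i$. Splitting off the first step gives $\E\min_{1\le i\le\nu}D_i=\mu+\E\min_{0\le i<\nu}D_i$. Therefore
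\begin{equation}
\label{ballot}
\E\Bigl(\min_{1\le i\le\nu}D_i\Bigr)^+=\E\min_{1\le i\le\nu}D_i-\E\min_{0\le i\le\nu}D_i=\mu+b=a.
\end{equation}
Symmetrically, $\E(\max_{1\le i\le\nu}D_i)^-=b$.

For $1\le k\le p=N-\nu+1$, let $I_k$ be the smallest interval containing $D_k,\dots,D_{k+\nu-1}$. Form the lazy sequence from $g_0=0$, and let $U$ and $U'$ be the sums of the positive and negative parts of its increments. Every $\nu$-binning has a cut among any $\nu$ consecutive indices. As in the proof of Theorem~\ref{levels}, it must cross each level $y$ at least $N^*_y$ times. So $\Lambda(D)\ge U+U'$ by~(\ref{lazy}).

Fix $0\le k<p$, put $j=\max(k-\nu,0)$, and let $E_k$ be the event that $g_j\le D_k$. This event depends only on $D_0,\dots,D_k$. Each interval $I_i$ with $j<i\le k$ contains $D_k$. Hence $g_k\le D_k$ on $E_k$, and $g_k\ge D_k$ on its complement. It follows that
\[
(g_{k+1}-g_k)^+\ge1_{E_k}\,(\min I_{k+1}-D_k)^+,\qquad(g_{k+1}-g_k)^-\ge1_{E_k^c}\,(\max I_{k+1}-D_k)^-.
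\]
By independence and~(\ref{ballot}), the right-hand sides have means $a\,\mathbb P(E_k)$ and $b\,\mathbb P(E_k^c)$. Summing over $k$ gives $b\E U+a\E U'\ge abp$. Moreover, $U-U'=g_p$ is within $\nu$ of $D_p$, whose mean is $(a-b)p$. So~(\ref{algebra}) yields $\E(U+U')\ge p\,H(\eta,\mu)-\nu$. This suffices, since $H(\eta,\mu)\le1$.
\end{proof}

\subsubsection{Binned}

Applying Theorems~\ref{drift} and~\ref{walk} on short ranges of scores gives the following.

\begin{theorem}
\label{main}
Suppose that the data are regular, that $\nu/n\to0$, and that either $\nu\to\infty$ or $\nu$ is fixed. In these two cases, respectively, put
\[
\eta(t)=\E|\sigma(t)Z+\delta(t)|\qquad\hbox{or}\qquad\eta(t)=\frac{\E|Y_t-\nu Q(t)|}{\sqrt\nu},
\]
where $Y_t$ is binomial with $\nu$ trials and probability of success $Q(t)+\delta(t)/\sqrt\nu$. Then the variances of $\sqrt\nu\,\estd^1$ and $\sqrt\nu\,\emin^1$ tend to 0, and
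\begin{equation}
\label{stdlimit}
\sqrt\nu\,\E\estd^1\to\int_0^1w\,\eta\,dt.
\end{equation}
If $\nu\to\infty$, then
\begin{equation}
\label{minlimit}
\sqrt\nu\,\E\emin^1\to\int_0^1w\,H(\eta,\delta)\,dt=\frac12\int_0^1w\left(\eta+\frac{\delta^2}\eta\right)dt.
\end{equation}
If $\nu$ is fixed, then the lower limit of the left-hand side of~(\ref{minlimit}) is at least the right-hand side.
\end{theorem}

\begin{proof}
Changing one response changes the ECE$^1$ of every binning by at most $\max_kw_k/n$. The Efron--Stein inequality thus bounds both variances by $O(\nu/n)$.

Fix an integer $M\ge2$. Divide the indices into consecutive blocks of $M\nu$, leaving a shorter remainder at the end. For the block $(k,k+M\nu]$, let $\Lambda_k$ be the value of $\Lambda$ for $D_k,\dots,D_{k+M\nu}$, and let $w_k^-$ and $w_k^+$ be its least and greatest weights. Put
\[
\omega_k=\max_{0\le i\le\nu}|D_{k+i}-D_k|+\max_{0\le i\le\nu}|D_{k+M\nu}-D_{k+M\nu-i}|.
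\]
The cuts of any $\nu$-binning that fall in a block, together with the block's endpoints, form a $\nu$-binning of the block. Conversely, binnings of the blocks can be concatenated. Hence
\[
\sum_{\text{blocks}}w_k^-(\Lambda_k-\omega_k)\le n\,\emin^1\le\sum_{\text{blocks}}w_k^+\Lambda_k+\Lambda',
\]
where $\Lambda'$ is the weighted cost of the standard binning of the remainder. Regularity and Doob's inequality give $\E\omega_k=O(\sqrt\nu)$, and both $\E\Lambda_k$ and $\E\Lambda'$ are $O(M\sqrt\nu)$. The implied constants do not depend on $M$ or $k$. Therefore
\begin{equation}
\label{riemann}
\sqrt\nu\,\E\emin^1=\frac{M\nu}n\sum_{\text{blocks}}w(k/n)\,\frac{\E\Lambda_k}{M\sqrt\nu}+O(1/M)+o(1).
\end{equation}

Consider any sequence of blocks with $k/n\to t$. If $\nu\to\infty$, then the invariance principle shows that $u\mapsto(D_{k+\nu u}-D_k)/\sqrt\nu$ converges in distribution in $C[0,M]$ to $f_t(u)=\sigma(t)B(u)+\delta(t)u$. By~(\ref{lipschitz}), (\ref{round}), and boundedness in $L^2$,
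\[
\frac{\E\Lambda_k}{M\sqrt\nu}\to\frac{\E L_1(f_t;0,M)}M=H(\eta(t),\delta(t))+O(1/M),
\]
where the equality is Theorem~\ref{drift}. If $\nu$ is fixed, then the $M\nu$ steps in the block converge in distribution to independent, identically distributed steps with mean $\delta(t)/\sqrt\nu$. Theorem~\ref{walk} then bounds the limit of $\E\Lambda_k/(M\sqrt\nu)$ from below by $H(\eta(t),\delta(t))-2\sqrt\nu/M$.

In either case the limit is continuous in $t$ and the sequence of blocks was arbitrary, so the convergence is uniform over the blocks. The sum in~(\ref{riemann}) is thus asymptotically a Riemann sum. Letting $n\to\infty$ and then $M\to\infty$ proves the assertions about $\emin^1$. The same local limits give $\E|D_{k+\nu}-D_k|/\sqrt\nu\to\eta(t)$, which proves~(\ref{stdlimit}).
\end{proof}

\subsection{Consequences}
\label{consequences}

Comparing~(\ref{stdlimit}) with~(\ref{minlimit}) answers the question posed in the introduction.

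\begin{corollary}
\label{half}
Under the hypotheses of Theorem~\ref{main}, and provided that $\int w\eta>0$,
\[
\emin^1\ge\left(\tfrac12-o_P(1)\right)\estd^1.
\]
If $\nu\to\infty$, then $\emin^1/\estd^1$ converges in probability, and the limit is $1/2$ if and only if $w\delta$ vanishes identically.
\end{corollary}

Thus the noise floor found in~\cite{source} for bounded bins persists, at no less than half its height, even when the bins are chosen after seeing the responses.

Since fudging acts differently on noise and on miscalibration, comparing the two reports separates them. Let $\mathrm{CE}=\sum_kw_k|\E R_k-S_k|/n$ be the true calibration error.

\begin{corollary}
\label{bracket}
Under the hypotheses of Theorem~\ref{main} with $\nu\to\infty$, put $\Delta=2\,\emin^1-\estd^1$. Then
\[
\Delta-o_P(\nu^{-1/2})\le\mathrm{CE}\le\sqrt{\estd^1\,\Delta^+}+o_P(\nu^{-1/2}).
\]
Both bounds are $o_P(\nu^{-1/2})$ under perfect calibration. The upper bound is an equality when $|\delta|$ is a constant multiple of $\sigma$.
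\end{corollary}

\begin{proof}
We have $\sqrt\nu\,\Delta\to\int w\delta^2/\eta$ in probability, and $\sqrt\nu\,\mathrm{CE}\to\int w|\delta|$. The inequality $|\delta|\le\eta$ and the Cauchy--Schwarz inequality give
\[
\int\frac{w\delta^2}\eta\le\int w|\delta|\le\left(\int w\eta\int\frac{w\delta^2}\eta\right)^{1/2}.
\]
If $|\delta|$ is a multiple of $\sigma$, then it is a multiple of $\eta$, and the second inequality is an equality.
\end{proof}

The next corollary concerns the interval calibration error in the form given in \cite[Section~2]{blasiok}. This is the infimum, over partitions of $[0,1]$ into intervals, of the ECE$^1$ with $w_k=1$ plus the largest width of an interval. (Section~6 of that paper uses the average width instead.)

\begin{corollary}
\label{interval}
For equispaced scores and perfect calibration, $n^{1/3}$ times the interval calibration error of the sample converges in probability to $3\pi^{1/3}/8$.
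\end{corollary}

\begin{proof}
The error is within $1/n$ of $\min_\nu(\emin^1+\nu/n)$. Let $F_n(x)$ be $n^{1/3}\,\emin^1$ for $\nu=\lceil xn^{2/3}\rceil$. Since $\int_0^1\sqrt{t(1-t)}\,dt=\pi/8$, Theorem~\ref{main} gives $F_n(x)\to\sqrt{\pi/(128x)}$ in probability for each $x>0$. Each $F_n$ is nonnegative and nonincreasing. So the convergence is uniform on compact subsets of $(0,\infty)$, and very small or very large $x$ can be ignored when minimizing $F_n(x)+x$. The minimum of $\sqrt{\pi/(128x)}+x$ is $3\pi^{1/3}/8$.
\end{proof}

Finally, the formula for the ECE$^1$ under miscalibration limits the fudging of the ECE$^2$ under perfect calibration.

\begin{corollary}
\label{squared}
Assume the hypotheses of Theorem~\ref{main}, with $\nu\to\infty$, perfect calibration, and $\int w\sigma^2>0$. Then
\[
\liminf\frac{\E\emin^2}{\E\estd^2}\ge\kappa=2\int_0^\infty\bigl(H(\E|Z+\theta|,\theta)-\theta\bigr)\,d\theta\approx0.26.
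\]
\end{corollary}

\begin{proof}
Independence gives $\nu\E\estd^2\to\int w\sigma^2$. For real $x$,
\[
x^2=\int_0^\infty\bigl(|x+\theta|+|x-\theta|-2\theta\bigr)\,d\theta,
\]
and the integrand is nonnegative. Apply this to $x=\sqrt\nu\,\tilde X_j$ in each bin of a binning that minimizes the ECE$^2$. For fixed $\theta$, the proof of~(\ref{minlimit}) applies unchanged to the steps $X_k\pm\theta/\sqrt\nu$, with $\delta=\pm\theta$. So Fatou's lemma yields
\[
\liminf\nu\E\emin^2\ge\int_0^\infty\!\!\int_0^12w\,\bigl(H(\E|\sigma Z+\theta|,\theta)-\theta\bigr)\,dt\,d\theta=\kappa\int_0^1w\sigma^2\,dt,
\]
where the equality follows from the homogeneity of $H$.
\end{proof}

\section{Results and discussion}
\label{results}

The numbers in this section are evaluations of the limiting formulae above, not simulations.

\subsection{Examples}

In the example that opens the introduction, $\sigma=1/2$, $\nu=$ 1,000, and $m=10$. The standard binning reports about $\sigma\sqrt{2/(\pi\nu)}\approx0.0126$ on average, and Corollary~\ref{fixedm} supplies the factor $11/20$.

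For equispaced scores, Theorem~\ref{clt} makes the null distribution of $\emin^1$ approximately normal, with mean $\sqrt{\pi/(128\nu)}$ and standard deviation $1/\sqrt{6\pi n}$. Whenever $w_k=1$, the asymptotic standard deviation is $\sigma_n/\sqrt\pi$, where $\sigma_n=\sqrt{\sum_kS_k(1-S_k)}/n$ is the normalization that~\cite{source} uses for the cumulative metrics. An auditor can therefore grant the forecaster the best permissible bins and still obtain an asymptotically exact P-value from~(\ref{zscore}).

Table~\ref{table} shows the effect of miscalibration. When the true error equals the standard deviation of a full bin's mean response, the standard binning overstates it by 17\%, while the most flattering binning overstates it by about 1\%.

\begin{table}[h]
\begin{center}
\begin{tabular}{l|cccc}
true error $\mathrm{CE}$ & 0 & 0.5 & 1 & 2\\\hline
$\estd^1$ & 0.798 & 0.896 & 1.167 & 2.017\\
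$\emin^1$ & 0.399 & 0.587 & 1.012 & 2.000\\
$2\,\emin^1-\estd^1$ & 0 & 0.279 & 0.857 & 1.983
\end{tabular}
\end{center}
\caption{Limits from Theorem~\ref{main} as $\nu\to\infty$, for $w=1$ and constant $Q$ and $\delta$, in units of $\sigma/\sqrt\nu$. In each column, the true error is the geometric mean of $\estd^1$ and $2\,\emin^1-\estd^1$.}
\label{table}
\end{table}

\subsection{Limitations}

The rule studied here limits the number of observations per bin, which amounts to limiting the width only when the scores are equispaced. Theorem~\ref{main} requires the miscalibration and the weights to vary slowly from bin to bin, so it does not cover miscalibration that oscillates within a bin. For fixed $\nu$ it gives only a lower bound, which can be strict; for instance, $\nu=1$ leaves no choice of bins at all. Corollary~\ref{squared} is also only a lower bound, and the exact constant for the ECE$^2$ remains open.

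\section{Conclusion}
\label{conclusion}

For regular data, a limit on the size of the bins confines an analyst to at most halving the ECE$^1$ in large samples. With many large bins, the full halving is attainable exactly when there is no miscalibration on the scale of the noise. In general, the most flattering bins take one Babylonian step from the standard report toward the true error, and such a step never passes below the true error. The minimized ECE$^1$ still depends on the limit $\nu$, unlike the cumulative metrics. It cannot, however, be lowered by moving the bins, and it has an explicit asymptotic null distribution. Where a binned metric is required, reporting both the standard and the minimized values brackets the true calibration error.

\appendix
\section{Weights of bounded variation}

This appendix proves the deterministic estimate used for Theorem~\ref{clt}.

\begin{lemma}
\label{weights}
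Let $f$ be continuous on $[0,1]$, with $L$ and $\omega$ as in Subsection~\ref{defs}. Let $\rho(t)=\rho_k\ge0$ for $(k-1)/n<t\le k/n$, and put $F(t)=\int_0^t\rho\,df$. Then
\[
\Bigl|L_h(F;0,1)-\int_0^1\rho\,dL\Bigr|\le3\|\rho\|\,\omega.
\]
\end{lemma}

\begin{proof}
All the integrals are finite sums, since $\rho$ is a step function. Given an $h$-partition $(t_j)$ of $[0,1]$, let
\[
P(t)=\sum_j\bigl|f(\min(t_j,t))-f(\min(t_{j-1},t))\bigr|
\]
be the cost for $f$ of the partition truncated at $t$. On $[t_{j-1},t_j]$ we have $P(t)-P(t_{j-1})=|f(t)-f(t_{j-1})|\le\omega$. By summation by parts, both $|F(t_j)-F(t_{j-1})|$ and $\int_{t_{j-1}}^{t_j}\rho\,dP$ differ from $\rho(t_j)\,|f(t_j)-f(t_{j-1})|$ by at most $\omega$ times the variation of $\rho$ inside the interval. So the cost of the partition for $F$ is within $2\|\rho\|\omega$ of $\int\rho\,dP$.

For $s<t$, inserting $s$ into the partition truncated at $t$ shows that
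\[
P(t)-P(s)\ge L_h(f;s,t)-2\omega\ge L(t)-L(s)-2\omega.
\]
Thus every increment of $P-L$ is at least $-2\omega$. Decomposing $\rho$ by its level sets expresses it as a combination of indicators of intervals, with positive coefficients that sum to $\|\rho\|/2$. Hence $\int\rho\,dP\ge\int\rho\,dL-\|\rho\|\omega$ for every partition, which proves the lower bound on $L_h(F;0,1)$.

Now choose a partition that is optimal for $f$. Then $P-L$ is nonnegative and vanishes at 1, so the bound on its increments gives $0\le P-L\le2\omega$. The same decomposition yields $\int\rho\,dP\le\int\rho\,dL+\|\rho\|\omega$, which proves the upper bound.
\end{proof}

\end{document}
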